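# A two-oracle inequality for dimension reduction in regression with arbitrary design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a regression function $r=g\circ h$, where the link $g$ lies in a known $\beta$-Hölder ball and $h$ lies in a known class $\mathscr H$ of uniformly bounded maps into $\mathbb R^p$. Two oracles serve as benchmarks. Both know the law $\mu$ of the predictor; one also knows $h$, and the other $g$. Under a conditional exponential moment bound, we construct an estimate whose risk at each $(g,h,\mu)$ is at most a constant times the sum of their minimax risks, averaged over the sample sizes $1,\dots,n$. If $\mu$ is known, nothing more is required of $\mathscr H$. If $\mu$ is unknown and $\mathscr H$ has uniform entropy $O(\varepsilon^{-s})$, the bound gains the term $n^{-2b/s}+(\ln n)^3/n$, where $b=\min(\beta,1)$. For $s>2b$ this term cannot be improved in general. Consequently, for $\beta\ge1$, maps spanning at most $d$ dimensions and $s\le 2+d/\beta$, the rate $n^{-2\beta/(2\beta+d)}$ is attained if and only if the entropy of the maps in $\mathbb L^2(\mu)$ is $O(\varepsilon^{-d/\beta})$.

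**Index Terms** – Regression estimation, dimension reduction, oracle inequalities, unknown design, metric entropy.

**AMS Classification** – 62G08, 62H12, 62C20.

## 1 Introduction

We observe $n$ independent copies of a pair $(X,Y)\in\mathscr X\times\mathbb R$, with $\mathscr X\subset\mathbb R^p$, and wish to recover $r(x)=\mathbb E(Y|X=x)$. The law $\mu$ of $X$ is called the design, and the risk of an estimate $\hat r$ is $\mathbb E\|\hat r-r\|_\mu^2$. When $r$ is only known to be $\beta$-Hölder, the best possible rate is $n^{-2\beta/(2\beta+p)}$ (Stone, 1982), which is slow for large $p$. Dimension reduction counters this by assuming
$$r=g\circ h,\qquad g\in\mathscr G,\quad h\in\mathscr H, \tag{1.1}$$
where $\mathscr G$ is a Hölder ball and the maps in $\mathscr H$ may be irregular.

Paris (2014) defines the reduced dimension $d$ as the least dimension of the span of $h(\mathscr X)$ in such a representation. His Theorem 4.3 gives an estimate with risk $O(((\ln n)^\alpha/n)^{2\beta/(2\beta+d)})$, for $\alpha>2$, that uses neither $d$ nor $\mu$. It assumes an exponential moment of $Y$, $\beta\geq1$, $\beta>p/2$, compactness, and a gap between $r$ and the models of lower dimension. It also assumes that the maps of dimension at most $\ell$ have uniform entropy $O(\varepsilon^{-\ell/\beta})$, for each $\ell$.

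The gap, the compactness and the condition $\beta>p/2$ can be removed by the general theory of Rakhlin, Sridharan and Tsybakov (2017) together with validation, and we claim no novelty there. The closest work on (1.1) is Baraud and Birgé (2014). Their oracle inequality also adapts to smoothness. It approximates the maps in $\mathbb L^2(\mu)$ and the link in supremum norm, and the link affects the cost of the maps through its modulus of continuity. Schmidt-Hieber (2020) treats deeper Hölder compositions, and Nagler and Langer (2026) let the layers act on sets of low Minkowski dimension. These bounds do not identify the difficulty of the problem under a given design.

The present article does so. If $h$ were disclosed, one would estimate over $\mathscr G\circ h$. If $g$ were disclosed, one would estimate over $g\circ\mathscr H$. Our main result, Theorem 4.2, bounds the risk at each $(g,h,\mu)$ by the averaged minimax risks of these two problems, plus a remainder when $\mu$ is unknown. It implies Paris's theorem and goes beyond it in three ways.

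1. The rate given by the reduced dimension is replaced by the averaged risk of the oracle who knows $h$ and $\mu$. We compute this risk up to constants for every law of $h(X)$.
2. The maps are paid for only as they are seen through the true link and the true design.
3. For $\beta\ge1$, the $d$-dimensional rate no longer needs a uniform entropy exponent at most $d/\beta$. An exponent at most $2+d/\beta$ suffices, together with a condition in $\mathbb L^2(\mu)$ that is necessary. The threshold $2+d/\beta$ is sharp.

The technical obstacle is a circularity. An economical net of links must be tailored to the law of $h(X)$, while an economical net of maps must be tailored to $g$. We first encode a dyadic tree and the derivatives of $g$ on it, with a bounded number of bits per cube. The tree supplies an envelope for the error made on the link. We then keep only the maps on which this envelope is small. On those maps, the encoded link and the true link induce almost the same metric.

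Several ingredients are borrowed.

- The adaptive partition goes back to Birman and Solomyak (1967), and the encoding of derivatives to Kolmogorov and Tikhomirov (1959). Schmidt-Hieber and Zamolodtchikov (2024) use a related local scale for univariate Lipschitz regression.
- The relation between entropy and cumulative risk is due to Haussler and Opper (1997) and Yang and Barron (1999).
- Comparisons of empirical and population norms, with logarithmic losses, appear in Rakhlin et al. (2017). Ours uses an argument of Alon, Hanneke, Holzman and Moran (2021).
- The lower bound for unknown designs quantifies an example of Dudley, Kulkarni, Richardson and Zeitouni (1994).

Section 2 sets up the model. Section 3 determines the averaged minimax risk for a known design. Section 4 constructs the adaptive estimate and states the main result. The proofs are in Section 5, and two general lemmas are in the appendices.

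## 2 Definition of the model

Fix $\beta,L,R>0$ and put $b=\min(\beta,1)$. Let $\mathbf B$ be the open ball of radius $R$ about the origin of $\mathbb R^p$, and $\lfloor\beta\rfloor$ the largest integer strictly below $\beta$. The class $\mathscr G$ consists of the functions $g:\mathbf B\to\mathbb R$ such that
$$\max_{|\alpha|\le\lfloor\beta\rfloor}\|\partial^\alpha g\|_\infty+\max_{|\alpha|=\lfloor\beta\rfloor}\sup_{u\ne u'}\frac{|\partial^\alpha g(u)-\partial^\alpha g(u')|}{\|u-u'\|^{\beta-\lfloor\beta\rfloor}}\le L .$$
These functions are bounded by $L$ and uniformly $b$-Hölder.

Let $\mathscr H$ be any nonempty class of measurable maps $\mathscr X\to\mathbf B$. Let $\mathscr H_\ell$ consist of those whose range spans at most $\ell$ dimensions. Set $\mathscr F_\ell=\mathscr G\circ\mathscr H_\ell$ and $\mathscr F=\mathscr F_p$. The reduced dimension of $r\in\mathscr F$ is $d=\min\{\ell:r\in\mathscr F_\ell\}$. For fixed $\tau,B>0$, the response satisfies one of
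$$\mathbb E\big(e^{\tau|Y|}\,\big|\,X\big)\le B\quad\text{a.s.}, \tag{2.1}$$
$$\mathbb E\,e^{\tau|Y|}\le B. \tag{2.2}$$
The weaker condition (2.2) is the one in Paris (2014).

**Entropy.** We write $H(\varepsilon,\mathscr C,\mu)$ for the logarithm of the least number of closed $\mathbb L^2(\mu)$-balls of radius $\varepsilon$ that cover $\mathscr C$. The uniform entropy $H(\varepsilon,\mathscr C)$ is its supremum over finitely supported probability measures. A set is $\varepsilon$-separated if its mutual distances exceed $\varepsilon$. By the law of large numbers, a finite set that is $\varepsilon$-separated for $\mu$ remains so for some empirical measure. Hence $H(\varepsilon,\mathscr C,\mu)\le H(\varepsilon/2,\mathscr C)$. We put
$$\mathcal E_n(\mathscr C,\mu)=\inf_{\varepsilon>0}\Big\{\varepsilon^2+\frac{H(\varepsilon,\mathscr C,\mu)}n\Big\}.$$

**Oracle risks.** Consider $k$ observations from $Y=f(X)+\xi$, with $X\sim\mu$ and $\xi$ an independent standard normal variable. Define
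$$\mathcal R_k(\mathscr C,\mu)=\inf_{\hat f}\sup_{f\in\mathscr C}\mathbb E\|\hat f-f\|_\mu^2,\qquad \bar{\mathcal R}_n(\mathscr C,\mu)=\frac1n\sum_{k=1}^n\mathcal R_k(\mathscr C,\mu),$$
where $\hat f$ may depend on $\mathscr C$ and $\mu$. The sequence $\mathcal R_k$ is nonincreasing, so $\mathcal R_n\le\bar{\mathcal R}_n$. For $0<\theta<1$, the statements $\mathcal R_n=O(n^{-\theta})$ and $\bar{\mathcal R}_n=O(n^{-\theta})$ are therefore equivalent.

**Heavy cubes.** Dyadic cubes are obtained by repeatedly halving $[-R,R)^p$. A cube $Q$ of generation $j\ge0$ has size $|Q|=2^{-j}$. For a probability measure $\nu$ on $\mathbf B$, the weight of $Q$ is $\nu(Q)|Q|^{2\beta}$. Set
$$T_n(\nu)=\big\{Q:\ \nu(Q)|Q|^{2\beta}\ge1/n\big\},\qquad K_n(\nu)=\#T_n(\nu).$$
Generation $j$ contributes at most $n4^{-\beta j}$ cubes, and at least one if $2^{j(p+2\beta)}\le n$. Thus
$$c\ln(en)\le K_n(\nu)<\infty. \tag{2.3}$$

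Unless stated otherwise, $c$, $C$ and the constants in $\asymp$ depend only on $p,\beta,L,R$. As is customary, suprema and selections are assumed to be measurable.

## 3 Non adaptive case

In this section the design is known. We first compute the risk of the oracle who knows $h$.

**Theorem 3.1.** *For every design $\mu$, every measurable $h:\mathscr X\to\mathbf B$ and every $n\ge1$,*
$$\bar{\mathcal R}_n(\mathscr G\circ h,\mu)\asymp\frac{K_n(\mu\circ h^{-1})}n .$$

**Example 3.2.** Suppose that $\nu$ is carried by a set meeting $O(2^{jD})$ cubes of generation $j$, with $D>0$. Summing $\min(C2^{jD},n4^{-\beta j})$ over $j$ gives
$$K_n(\nu)/n=O\big(n^{-2\beta/(2\beta+D)}\big). \tag{3.1}$$
For $\nu=\mu\circ h^{-1}$ and $h\in\mathscr H_\ell$, this holds with $D=\ell$, uniformly in $\mu$ and $h$. It holds with $D=1$ if $h(\mathscr X)$ lies on a Lipschitz curve, even one that spans $\mathbb R^p$.

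The support alone does not determine the rate. Let $\nu$ be the law of $(RU/2,0,\dots,0)$, where the binary digits of $U$ are independent with mean $\pi\in(0,1)$. Define $\theta$ by $\pi^\theta+(1-\pi)^\theta=4^{\beta\theta}$. The maximal cubes of positive mass outside $T_n(\nu)$ have weights of order $1/n$, and for large $n$ the $\theta$-th powers of these weights have a constant sum. So the rate is $n^{\theta-1}$. For $\pi\ne1/2$ this is polynomially faster than $n^{-2\beta/(2\beta+1)}$, although the support is a whole segment.

The next result says that ignorance of both $g$ and $h$ costs no more than the sum of the two separate costs.

**Theorem 3.3.** *For every class $\mathscr H$, every design $\mu$ and every $n\ge1$,*
$$\bar{\mathcal R}_n(\mathscr G\circ\mathscr H,\mu)\asymp\sup_{h\in\mathscr H}\bar{\mathcal R}_n(\mathscr G\circ h,\mu)+\sup_{g\in\mathscr G}\bar{\mathcal R}_n(g\circ\mathscr H,\mu).$$

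## 4 Dimension and design adaptivity

We now seek one estimate that uses neither $d$ nor $\mu$. It will be analysed under the following assumption, in which the exponents may be arbitrarily large.

**Assumption (A).** *There are $A,s_1,\dots,s_p>0$ such that $H(\varepsilon,\mathscr H_\ell)\le A\varepsilon^{-s_\ell}$ for all $\ell$ and all $0<\varepsilon\le1$.*

Ignorance of the design can have a price.

**Theorem 4.1.** *Let $s>0$. There are a countable set $\mathscr X\subset\mathbb R^p$ and a class $\mathscr H=\mathscr H_1$, satisfying (A) with every exponent equal to $s$, that have the following property. For $n\ge1$ and $0<\delta\le1/2$, put $a=(n\ln(1/\delta))^{-b/s}$. Then there is a finite set $\mathscr M$ of designs such that:*

*(i) for all $\mu\in\mathscr M$ and $0<\varepsilon\le1$,*
$$H(\varepsilon,\mathscr F,\mu)\le C\ln(2/\varepsilon)+Cn\ln(1/\delta)\,\mathbf 1\{\varepsilon<Ca\sqrt\delta\};$$

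*(ii) with $n$ observations and standard normal noise, every estimate $\hat f$ satisfies*
$$\max_{\mu\in\mathscr M}\sup_{r\in\mathscr F}\mathbb E\|\hat f-r\|_\mu^2\ge ca^2.$$

*Here the constants may also depend on $s$.*

**Construction of the estimate.** A *tree* is a finite set of dyadic cubes meeting $\mathbf B$ that contains $[-R,R)^p$ and is closed under taking parents. To each tree $T$, Lemma 5.1 attaches a finite set $\mathscr G_T\subset\mathscr G$ and an envelope $w_T$. Every link is within $w_T$, pointwise, of a member of $\mathscr G_T$.

Take three disjoint subsamples of size $\lfloor n/3\rfloor$. Let $\|\cdot\|_*$ be the empirical $\mathbb L^2$ seminorm of the first. For $\ell\le p$, $\eta>0$ and $k\ge1$, go through all trees $T$ with $\#T\le k$ and all $g'\in\mathscr G_T$, and consider
$$\big\{g'\circ h':\ h'\in\mathscr H_\ell,\ \|w_T\circ h'\|_*\le\eta/4\big\}. \tag{4.1}$$
If every $\eta$-separated subset of (4.1), for $\|\cdot\|_*$, has at most $e^k$ elements, keep a maximal one. Otherwise keep nothing. Let $\mathscr C_{\ell,\eta,k}$ consist of all the functions kept and the zero function.

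Let $\hat f_{\ell,\eta,k}$ be a least-squares estimate over $\mathscr C_{\ell,\eta,k}$, computed on the second subsample. Let $1/\eta$ and $k$ range over the powers of two in $[1,n]$, and $\ell$ over $\{1,\dots,p\}$. Our estimate $\hat r$ is the $\hat f_{\ell,\eta,k}$ with the least squared error on the third subsample. It depends only on the data, $\mathscr G$ and $\mathscr H$.

**Theorem 4.2.** *Let $n\ge3$, let $\mu$ be any design, and let $r=g\circ h$ with $g\in\mathscr G$ and $h\in\mathscr H_\ell$. Put $m=n$ under (2.1), and $m=\lceil n/(\ln n)^2\rceil$ under (2.2).*

*(i) Under Assumption (A),*
$$\mathbb E\|\hat r-r\|_\mu^2\le C\Big\{\bar{\mathcal R}_m(\mathscr G\circ h,\mu)+\bar{\mathcal R}_m(g\circ\mathscr H_\ell,\mu)+n^{-2b/s_\ell}+\frac{(\ln n)^3}n\Big\}, \tag{4.2}$$
*where $C$ depends only on $p,\beta,L,R,\tau,B,A,s_\ell$.*

*(ii) If $\mu$ is known and $\|\cdot\|_*$ is replaced by $\|\cdot\|_\mu$, then (4.2) holds for every class $\mathscr H$, without its last two terms. The constant depends only on $p,\beta,L,R,\tau,B$.*

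By Theorem 3.1 and Lemma 5.2, the sum of the first two terms of (4.2) has the order of
$$\frac{K_m(\mu\circ h^{-1})}m+\mathcal E_m(g\circ\mathscr H_\ell,\mu). \tag{4.3}$$

To recover Theorem 4.3 of Paris (2014), take $\beta\ge1$ and $s_\ell=\ell/\beta$. The links are Lipschitz, so by (3.1) the quantity (4.3) is $O(m^{-2\beta/(2\beta+d)})$ for $\ell=d$. The last two terms of (4.2) are smaller. Under (2.2) the risk is therefore $O(((\ln n)^2/n)^{2\beta/(2\beta+d)})$, uniformly in the design and with no gap condition.

More generally, $\hat r$ attains each polynomial rate available to a statistician who knows $\mu$ and $\ell$, within the following range.

**Corollary 4.3.** *Fix $\mu$, $\ell$ and $\kappa>0$. Suppose that (A) holds with $s_\ell\le b(2+\kappa)$. The following are equivalent.*

*(a) $\mathcal R_n(\mathscr F_\ell,\mu)=O(n^{-2/(2+\kappa)})$.*

*(b) $\sup_{h\in\mathscr H_\ell}K_n(\mu\circ h^{-1})=O(n^{\kappa/(2+\kappa)})$ and $\sup_{g\in\mathscr G}H(\varepsilon,g\circ\mathscr H_\ell,\mu)=O(\varepsilon^{-\kappa})$.*

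*(c) For all $\tau,B$, the risk of $\hat r$ is $O(n^{-2/(2+\kappa)})$, uniformly over the distributions with design $\mu$ that satisfy $r\in\mathscr F_\ell$ and (2.1).*

*If $\beta\ge1$ and $\kappa=\ell/\beta$, then (b) is equivalent to $H(\varepsilon,\mathscr H_\ell,\mu)=O(\varepsilon^{-\ell/\beta})$.*

**Sharpness of the remainder.** Let $s>2b$ and fix $\delta$ in Theorem 4.1. By Lemma 5.2, both oracle risks are at most $C(\delta a^2+(\ln n)/n)$ for large $n$. Yet every estimate has risk at least $ca^2$ under some design in $\mathscr M$. Since $\delta$ can be taken arbitrarily small, no estimate satisfies (4.2) with $n^{-2b/s}$ replaced by $o(n^{-2b/s})$, whatever the constant.

**Sharpness of the threshold.** Let $s>b(2+\kappa)$ and take $\delta=n^{-4/\kappa}$. Then $H(\varepsilon,\mathscr F,\mu)\le C\varepsilon^{-\kappa}$ for all $\varepsilon\le1$ and $\mu\in\mathscr M$, with $C$ independent of $n$. So (a) holds uniformly over these designs. An estimate that does not know the design has worst-case risk at least $c(n\ln n)^{-2b/s}$, which is polynomially larger than $n^{-2/(2+\kappa)}$.

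**The role of averaging.** Let $E_1,\dots,E_M$ be independent events of $\mu$-probability $1/2$. Let $\mathscr H$ consist of the maps $h_j=u_j\mathbf 1_{E_j}$, with distinct $u_j\neq0$. Let $g_j$ equal $a$ at $u_j$ and vanish at $0$ and at the other $u_i$. The class $g_j\circ\mathscr H$ has two elements, and $\mathscr G\circ h_j$ is two-dimensional, so both have $\mathcal R_n=O(1/n)$. If $na^2\le c\ln M$, Fano's inequality forces a risk of at least $ca^2$ at some $g_j\circ h_j$. Links in $\mathscr G$ allow $M\asymp a^{-1/\beta}$ and $a^2\asymp(\ln n)/n$. Hence $\bar{\mathcal R}_n$ cannot be replaced by $\mathcal R_n$ in Theorem 4.2(ii).

We do not claim that the term $(\ln n)^3/n$ is optimal. Like Paris's estimate, ours uses $\beta$ and relies on exhaustive search.

## 5 Proofs

### 5.1 Proof of Theorem 3.1

**Lemma 5.1.** *To each tree $T$ one can attach a set $\mathscr G_T\subset\mathscr G$ and a function $w_T:\mathbf B\to[0,C]$, which is $b$-Hölder with constant $C$, such that:*

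*(i) $\ln\#\mathscr G_T\le C\,\#T$, and every $g\in\mathscr G$ satisfies $|g-g'|\le w_T$ for some $g'\in\mathscr G_T$;*

*(ii) if $T=T_n(\nu)$, then $\int w_T^2\,d\nu\le CK_n(\nu)/n$.*

*Moreover, at most $e^{Ck}$ trees have at most $k$ cubes.*

*Proof.* A tree is specified by listing, for each of its cubes in breadth-first order, which of the $2^p$ children belong to it. This gives the last assertion.

Choose a point $u_Q\in Q\cap\mathbf B$ in each cube meeting $\mathbf B$. The code of $g$ on $T$ is the list of the integer parts of
$$\partial^\alpha g(u_Q)\,/\,|Q|^{\beta-|\alpha|},\qquad Q\in T,\quad|\alpha|\le\lfloor\beta\rfloor .$$
The entries at the root take at most $C$ values. By Taylor's formula in the convex set $\mathbf B$, the entries at the parent of $Q$ determine $\partial^\alpha g(u_Q)$ to within $C|Q|^{\beta-|\alpha|}$. So each further cube multiplies the number of codes by at most $C$. Let $\mathscr G_T$ contain one link for each code that occurs.

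If $g$ and $g'$ have the same code, Taylor's formula at $u_Q$ gives, for each $Q\in T$,
$$|g(u)-g'(u)|\le C_0\,(|Q|+\|u-u_Q\|)^\beta .$$
Define $w_T(u)$ as the minimum of the right-hand side over $Q\in T$. It is $C_0$ times the $\beta$-th power of a $1$-Lipschitz function bounded by $1+2R$. This proves (i) and the regularity of $w_T$.

For (ii), note that $T_n(\nu)$ is a tree, since a parent has at least $4^\beta$ times the weight of its child. The maximal cubes $Q$ outside $T_n(\nu)$ cover $\mathbf B$, and there are at most $2^pK_n(\nu)$ of them. Each has its parent in $T$, so $w_T\le C|Q|^\beta$ on $Q\cap\mathbf B$. Each has weight below $1/n$. Summing over them proves (ii). □

The next lemma is a form of the results of Haussler and Opper (1997) and Yang and Barron (1999).

**Lemma 5.2.** *Let $\mathscr C$ be a class of functions bounded by $L$. Then $\bar{\mathcal R}_n(\mathscr C,\mu)\le C\mathcal E_n(\mathscr C,\mu)$. Moreover, there is $C_2$, depending only on $L$, such that*
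$$\varepsilon^2\ge C_2\big(\bar{\mathcal R}_n(\mathscr C,\mu)+1/n\big)\quad\Longrightarrow\quad H(\varepsilon,\mathscr C,\mu)\le n\varepsilon^2 .$$

*Proof.* For the first claim, apply Lemma A.1(ii) to the centres of a minimal cover, clipped to $[-L,L]$.

For the second, suppose that $H(\varepsilon,\mathscr C,\mu)>n\varepsilon^2$. For a small $c\le1$, choose an $\varepsilon$-separated set $f_1,\dots,f_M$ in $\mathscr C$ with $M=\lceil e^{cn\varepsilon^2}\rceil$. Taking $C_2\ge1/c$ ensures $\ln M\le2cn\varepsilon^2$. Let $J$ be uniform on $\{1,\dots,M\}$, and draw $n$ observations with regression function $f_J$.

By Lemma A.1(i), least squares over this set misidentifies $J$ with probability at most $C\ln M/(n\varepsilon^2)$. This is at most $1/2$ for small $c$. By Fano's inequality, the mutual information $I$ between $J$ and the data satisfies $I\ge\frac12\ln M-\ln2$.

On the other hand, apply the chain rule. The information carried by observation $k+1$, given the earlier ones, is at most its expected Kullback–Leibler divergence from any predictive law. Take the Gaussian regression law centred at a nearly minimax estimate based on $k$ observations. This gives
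$$I\le\tfrac12\sum_{k=0}^{n-1}\mathcal R_k\le\tfrac12\big(L^2+n\bar{\mathcal R}_n\big).$$
Hence $cn\varepsilon^2\le L^2+n\bar{\mathcal R}_n+2\ln2$, which is impossible for large $C_2$. □

**Proof of Theorem 3.1.** Write $\nu=\mu\circ h^{-1}$, $K=K_n(\nu)$ and $\mathcal R_k=\mathcal R_k(\mathscr G\circ h,\mu)$. By Lemma 5.1, $\mathscr G\circ h$ has a cover of radius $C\sqrt{K/n}$ with at most $e^{CK}$ balls. Lemma 5.2 gives the upper bound. The lower bound takes three steps.

*Step 1: separated cubes.* Write $3Q$ for the cube concentric with $Q$ and three times as wide. Let $\mathcal P$ be a family of cubes of weight at least $1/k$ whose triples are disjoint. We claim that
$$\#\mathcal P\le Ck\mathcal R_k. \tag{5.1}$$
By translating and scaling one smooth function, construct $\phi_Q:\mathbb R^p\to[0,1]$, equal to $1$ on $Q$ and supported inside $3Q$. For small $c\le1$, define $a_Q>0$ by $a_Q^2\int\phi_Q^2\,d\nu=c^2/k$. The weight condition gives $a_Q\le c|Q|^\beta$.

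The supports are disjoint, so $\sum_Q\omega_Qa_Q\phi_Q$ belongs to $\mathscr G$ for every $\omega\in\{0,1\}^{\mathcal P}$. Composed with $h$, these functions form a hypercube in $\mathbb L^2(\mu)$ with orthogonal edges of squared length $c^2/k$. With $k$ observations, adjacent vertices have Kullback–Leibler divergence $c^2/2$. Assouad's lemma (Tsybakov, 2009, Section 2.7.2) gives (5.1).

*Step 2: selection.* Put $\lambda_j=4^{\beta j}/n$, for those $j\ge0$ with $\lambda_j\le1$. Go through the cubes of weight at least $\lambda_j$ in order of increasing size. Keep a cube when its triple misses the triples of those already kept. Call the resulting family $\mathcal P_j$. It has the following property:

(∗) For every $Q$ of weight at least $\lambda_j$, some $I\in\mathcal P_j$ has $|I|\le|Q|$ and $3I\cap3Q\ne\emptyset$.

Let $k_j=\lceil1/\lambda_j\rceil\le n$. By (5.1) and monotonicity,
$$\#\mathcal P_j\le C\sum_{k_j/2<k\le k_j}\mathcal R_k .$$
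An integer $k$ in this range satisfies $k/2\le1/\lambda_j<2k$, so it occurs for boundedly many $j$. Therefore
$$\sum_j\#\mathcal P_j\le Cn\bar{\mathcal R}_n. \tag{5.2}$$

*Step 3: counting all heavy cubes.* Fix $Q\in T_n(\nu)$, and take $I_0\in\mathcal P_0$ from (∗). Suppose that $I_0,\dots,I_j$ have been chosen, with $I_i\in\mathcal P_i$ and $|I_0|+\dots+|I_j|<|Q|$. Then $|I_j|\le|Q|/2$, so $I_j$ has a parent, whose weight is at least $4^\beta\lambda_j$. Weights never exceed $1$, so $\mathcal P_{j+1}$ is defined. Applying (∗) to the parent gives $I_{j+1}\in\mathcal P_{j+1}$, within distance $C|I_j|$ of $I_j$, with $|I_{j+1}|\le2|I_j|\le|Q|$.

There are finitely many $\lambda_j$, so the process stops. When it does, $|Q|\le\sum_i|I_i|\le2|Q|$. All the $I_i$ then lie within distance $C|Q|$ of $Q$. It follows that
$$1\le\sum_j\sum_{I\in\mathcal P_j}\frac{|I|}{|Q|}\,\mathbf 1\big\{|I|\le|Q|,\ \operatorname{dist}(I,Q)\le C|Q|\big\}.$$
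Now sum over $Q\in T_n(\nu)$. For given $I$ and $i\ge0$, at most $C$ cubes of size $2^i|I|$ contribute, each with the value $2^{-i}$. Thus $K\le C\sum_j\#\mathcal P_j$, and (5.2) completes the proof. □

### 5.2 Proof of Theorem 3.3

By Lemma 5.1, the sets built in Section 4 satisfy
$$\ln\#\mathscr C_{\ell,\eta,k}\le Ck. \tag{5.3}$$
The following lemma shows when they approximate $g\circ h$.

**Lemma 5.3.** *Let $g\in\mathscr G$, $h\in\mathscr H_\ell$, $m\ge1$ and $\varepsilon>0$. Put $T=T_m(\mu\circ h^{-1})$, $K=\#T$ and*
$$\mathscr U=\{g\circ h'-g\circ h'':h',h''\in\mathscr H_\ell\}\cup\{w_T\circ h':h'\in\mathscr H_\ell\}.$$
*Suppose that, for some $\Delta\ge0$ and all $u\in\mathscr U$,*
$$\|u\|_\mu^2\le43\big(\|u\|_*^2+\Delta\big),\qquad\|u\|_*^2\le43\big(\|u\|_\mu^2+\Delta\big). \tag{5.4}$$
*There is a constant $C_1\geq1$ such that, if*
$$\eta^2\ge C_1\big(K/m+\varepsilon^2+\Delta\big)\quad\text{and}\quad k\ge K+H(\varepsilon,g\circ\mathscr H_\ell,\mu),$$
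*then some $f\in\mathscr C_{\ell,\eta,k}$ satisfies $\|f-g\circ h\|_\mu\le C\eta$.*

*Proof.* Choose $g'\in\mathscr G_T$ with $|g-g'|\le w_T$. Call $h'\in\mathscr H_\ell$ admissible if $\|w_T\circ h'\|_*\le\eta/4$. For such a map,
$$\|g'\circ h'-g\circ h'\|_*\le\eta/4. \tag{5.5}$$
By Lemma 5.1(ii) and (5.4), $\|w_T\circ h\|_*^2\le43(CK/m+\Delta)$. So $h$ is admissible when $C_1$ is large.

Let $h',h''$ be admissible, with $\|g'\circ h'-g'\circ h''\|_*>\eta$. By (5.5), $\|g\circ h'-g\circ h''\|_*>\eta/2$. By (5.4),
$$\|g\circ h'-g\circ h''\|_\mu^2>\eta^2/172-\Delta\ge4\varepsilon^2 .$$
These two functions cannot lie in one $\mathbb L^2(\mu)$-ball of radius $\varepsilon$. Hence every $\eta$-separated subset of (4.1) has at most $e^k$ elements, and a maximal one was kept.

By maximality, this subset contains some $f=g'\circ h'$, with $h'$ admissible, such that $\|f-g'\circ h\|_*\le\eta$. Then $\|g\circ h'-g\circ h\|_*\le3\eta/2$ by (5.5). Two more applications of (5.4) give
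$$\|f-g\circ h\|_\mu\le\|w_T\circ h'\|_\mu+\|g\circ h'-g\circ h\|_\mu\le C\eta.\qquad\square$$

**Proof of Theorem 3.3.** The lower bound holds because $\mathscr G\circ h$ and $g\circ\mathscr H$ are subsets of $\mathscr G\circ\mathscr H$.

For the upper bound, use $\|\cdot\|_*=\|\cdot\|_\mu$, so that (5.4) holds with $\Delta=0$. Put
$$\varepsilon^2=C_2\Big(\sup_g\bar{\mathcal R}_n(g\circ\mathscr H,\mu)+\frac1n\Big),\qquad V=\sup_h\frac{K_n(\mu\circ h^{-1})}n+\varepsilon^2 .$$
By Lemmas 5.2 and 5.3, the set $\mathscr C_{p,\eta,k}$ with $\eta^2=C_1V$ and $k=nV$ is a $C\eta$-net of $\mathscr G\circ\mathscr H$. By (5.3) and Lemma 5.2, $\bar{\mathcal R}_n(\mathscr G\circ\mathscr H,\mu)\le CV$. Theorem 3.1 and (2.3) bound $V$ by a constant times the right-hand side of the theorem. □

### 5.3 Proof of Theorem 4.1

For $k\ge1$, let $M_k=2^{2^k}$ and $t_k=(R/2)2^{-k/s}$. Let $\mathscr X$ be a disjoint union of finite sets $\mathscr X_k\subset\mathbb R^p$, and label the points of $\mathscr X_k$ by the vectors $z\in\{0,1\}^{M_k}$. For $j\le M_k$, let $h_{k,j}$ equal $(t_kz_j,0,\dots,0)$ on $\mathscr X_k$ and zero elsewhere. Let $\mathscr H$ be the set of these maps. Those with $t_k\le\varepsilon$ are uniformly within $\varepsilon$ of zero. Therefore
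$$H(\varepsilon,\mathscr H)\le\ln\Big(1+\sum_{k:\,t_k>\varepsilon}M_k\Big)\le C\varepsilon^{-s}.$$

Given $n$ and $\delta$, take the least $k$ with $M:=M_k\ge4\delta^{-(n+1)}$. Then $2^k\asymp n\ln(1/\delta)$ and $t_k^b\asymp a$. Let $\mu_j$ be the law on $\mathscr X_k$ under which the coordinates of $z$ are independent, $z_j$ has mean $1/2$, and the others have mean $\delta$. Set $\mathscr M=\{\mu_j:j\le M\}$.

On $\mathscr X_k$, every member of $\mathscr F$ has the form $\gamma+\gamma'z_i$, with $|\gamma|\le L$ and $|\gamma'|\le Ca$. Discretizing $\gamma$ and $\gamma'$ bounds the entropy by $\ln M+C\ln(2/\varepsilon)$. If $i\ne j$, such a function is within $Ca\sqrt\delta$ of a constant in $\mathbb L^2(\mu_j)$. Above a constant multiple of that radius, only $i=j$ is needed, and the term $\ln M$ disappears. This proves (i).

For (ii), take $g(u)=cu_1$ if $\beta\ge1$, and $g(u)=c|u_1|^\beta$ otherwise. Then $r_j=g\circ h_{k,j}=a'z_j$ on $\mathscr X_k$, with $a'\asymp a$. Draw $J$ uniformly from $\{1,\dots,M\}$, and then $z^1,\dots,z^{n+1}$ independently from $\mu_J$. Put $\zeta_i=z^i_J$, and let $\mathbb P_1$ be the law of $(z^i,\zeta_i)_{i\le n+1}$.

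Let $\mathbb P_0$ be the law under which all these variables are independent, each $z^i_j$ having mean $\delta$ and each $\zeta_i$ having mean $1/2$. With $q(1)=\delta$ and $q(0)=1-\delta$,
$$\frac{d\mathbb P_1}{d\mathbb P_0}=\frac1M\sum_{j=1}^M\ \prod_{i=1}^{n+1}\frac{\mathbf 1\{z_j^i=\zeta_i\}}{q(\zeta_i)} .$$
Under $\mathbb P_0$ and given the $\zeta_i$, the $M$ products are independent. They have mean $1$ and second moment at most $\delta^{-(n+1)}$. The total variation distance between the two laws is thus at most $\frac12(\delta^{-(n+1)}/M)^{1/2}\le1/4$.

Let $\hat f$ be computed from $(z^i,a'\zeta_i+\xi_i)_{i\le n}$, with independent standard normal $\xi_i$. Under $\mathbb P_0$, the bit $\zeta_{n+1}$ is independent of $\hat f(z^{n+1})$. So the event $|\hat f(z^{n+1})-a'\zeta_{n+1}|\ge a'/2$ has probability at least $1/2$. Under $\mathbb P_1$ it has probability at least $1/4$. The average over $j$ of the risks at $(\mu_j,r_j)$ is therefore at least $a'^2/16$. □

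### 5.4 Proof of Theorem 4.2

Here the constants may depend on all the parameters listed in the theorem.

*Step 1: the noise.* We reduce to the case where $\xi=Y-r(X)$ satisfies
$$\mathbb E\big(e^{|\xi|/\sigma}\,\big|\,X\big)\le2,\qquad\text{with }\sigma\ge1\text{ and }\sigma^2m\le Cn. \tag{5.6}$$
Under (2.1), Jensen's inequality gives this with a constant $\sigma$.

Under (2.2), the set of $x$ such that $\mathbb E(e^{\tau|Y|}|X=x)>Bn^2$ has $\mu$-measure at most $n^{-2}$. Replace $Y$ by $r(X)$ on that set. This preserves $r$ and $\mu$, and it alters the sample with probability at most $1/n$. Since $|\hat r|\le L$, the risk changes by at most $4L^2/n$. The new noise satisfies $\mathbb E(e^{\tau|\xi|}|X)\le Be^{\tau L}n^2$. Jensen's inequality then gives (5.6) with $\sigma=C\ln n$.

*Step 2: the seminorm.* Take $T$, $K$ and $\mathscr U$ as in Lemma 5.3. They are deterministic. In case (ii), (5.4) holds with $\Delta=0$.

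In case (i), let $\varphi$ be $g$ or $w_T$. Both are $b$-Hölder with a constant independent of $T$. For every probability measure $\pi$, Jensen's inequality gives
$$\|\varphi\circ h'-\varphi\circ h''\|_\pi\le C\|h'-h''\|_\pi^b .$$
So (A) implies $H(\varepsilon,\mathscr U)\le C\varepsilon^{-s_\ell/b}$ for $\varepsilon\le1$. The class $\mathscr U$ is uniformly bounded and contains $0$. Lemma B.1 gives (5.4) with a variable $\Delta$, depending only on the first subsample, such that
$$\mathbb E\Delta\le C\big(n^{-2b/s_\ell}+(\ln n)^3/n\big). \tag{5.7}$$

*Step 3: selection.* Condition on the first subsample, and put
$$\varepsilon^2=C_2\big(\bar{\mathcal R}_m(g\circ\mathscr H_\ell,\mu)+1/m\big),\qquad V=K/m+\varepsilon^2 .$$
By Lemma 5.2, $K+H(\varepsilon,g\circ\mathscr H_\ell,\mu)\le mV$. Let $\eta$ and $k$ be the least integer powers of two such that $\eta^2\ge C_1(V+\Delta)$ and $k\ge mV$. We claim that the conditional risk is at most $C(V+\Delta)$.

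If $\eta>1$ or $k>n$, then $V+\Delta\ge c$, and the claim follows from $\|\hat r-r\|_\mu^2\le4L^2$. Otherwise $(\ell,\eta,k)$ is one of the indices used by the estimate, because $V\ge1/m\ge1/n$. By Lemma 5.3, Lemma A.1(i), (5.3) and (5.6), the conditional risk of $\hat f_{\ell,\eta,k}$ is at most
$$C\eta^2+C\sigma^2k/n\le C(V+\Delta).$$

There are at most $p(1+\log_2n)^2$ indices. By (2.3), the logarithm of this number is at most $C\ln(em)\le CK$. Apply Lemma A.1(i) to the third subsample, conditionally on the first two. The final selection at most doubles the bound and adds $C\sigma^2K/n\le CK/m$. This proves the claim.

Finally, Theorem 3.1 gives $1/m\le K/m\le C\bar{\mathcal R}_m(\mathscr G\circ h,\mu)$. So $V$ is at most a constant times the sum of the two oracle risks. Taking expectations, and using (5.7) in case (i), completes the proof. □

### 5.5 Proof of Corollary 4.3

Under (a), both oracle risks are $O(n^{-2/(2+\kappa)})$, uniformly in $g\in\mathscr G$ and $h\in\mathscr H_\ell$. Theorem 3.1 and Lemma 5.2 then give (b). Under (b), the quantity (4.3) with $m=n$ is $O(n^{-2/(2+\kappa)})$. So is the rest of (4.2), since $s_\ell\le b(2+\kappa)$. This gives (c). Standard normal noise satisfies (2.1) for suitable $\tau,B$, so (c) implies (a).

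For $\kappa=\ell/\beta$, the first half of (b) always holds, by (3.1). For $\beta\ge1$, the links are uniformly Lipschitz and include fixed multiples of the $p$ coordinate functions. The second half of (b) is therefore equivalent to $H(\varepsilon,\mathscr H_\ell,\mu)=O(\varepsilon^{-\kappa})$. □

## A Estimation over a finite class

The following bounds are standard. We prove them for completeness.

**Lemma A.1.** *Let $\mathscr C$ be a set of $M$ functions. Suppose that they and $r$ are bounded by $L$, and that $\xi=Y-r(X)$ satisfies $\mathbb E(e^{|\xi|/\sigma}|X)\le2$ with $\sigma\ge1$. Put $D=\min_{f\in\mathscr C}\|f-r\|_\mu^2$. There is $C$, depending only on $L$, such that:*

*(i) least squares over $\mathscr C$, with $n$ observations, has risk at most $2D+C\sigma^2(\ln M)/n$;*

*(ii) there are estimates $\hat f_k$, based on $k$ observations, with $\sum_{k=0}^n\mathbb E\|\hat f_k-r\|_\mu^2\le2(n+1)D+C\sigma^2\ln M$.*

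*Proof.* Let $Z_f=(Y-f(X))^2-(Y-r(X))^2$, and let $Z_{f,i}$ be its value at observation $i$. Then $\mathbb EZ_f=\|f-r\|_\mu^2$ and $|Z_f|\le|f-r|(X)\,(2L+2|\xi|)$. For $0<\lambda\le c/\sigma$, it follows that $\mathbb E(Z_f^2e^{\lambda|Z_f|})\le C\sigma^2\|f-r\|_\mu^2$. Take $\lambda=c/\sigma^2$ with $c$ small. The inequality $e^x\le1+x+x^2e^{|x|}/2$ gives
$$\mathbb Ee^{-\lambda Z_f}\le1-\tfrac\lambda2\|f-r\|_\mu^2 . \tag{A.1}$$
By Jensen's inequality,
$$\mathbb E\max_{f\in\mathscr C}\Big\{\tfrac12\|f-r\|_\mu^2-\frac1n\sum_{i\le n}Z_{f,i}\Big\}\le\frac{\ln M}{n\lambda}.$$
At the least-squares estimate, the empirical mean of $Z_f$ has expectation at most $D$. This proves (i).

For (ii), let $\pi_k(f)$ be proportional to $\exp(-\lambda\sum_{i\le k}Z_{f,i})$. These weights do not involve $r$. Put $\hat f_k=\sum_f\pi_k(f)f$. By (A.1) and Jensen's inequality,
$$\mathbb E\ln\sum_f\pi_k(f)e^{-\lambda Z_{f,k+1}}\le-\tfrac\lambda2\,\mathbb E\|\hat f_k-r\|_\mu^2 .$$
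Summed over $0\le k\le n$, the left-hand side telescopes to a quantity at least $-\ln M-\lambda(n+1)D$. □

## B Comparison of empirical and population norms

**Lemma B.1.** *Let $\mathscr U$ be a class of functions bounded by $M$ and containing $0$. Suppose that $H(\varepsilon,\mathscr U)\le A\varepsilon^{-q}$ for $0<\varepsilon\le1$, with $q>0$. Let $\mu_n$ be the empirical measure of $n$ independent draws from $\mu$. Then (5.4) holds on $\mathscr U$, with $\|\cdot\|_*=\|\cdot\|_{\mu_n}$ and a random variable $\Delta\ge0$ such that*
$$\mathbb E\Delta\le C\big(n^{-2/q}+\ln^3(en)/n\big).$$
*The constant depends only on $M,A,q$.*

*Proof.* Let $t$ range over $\{M2^{-j}:j\ge2\}$. Define
$$D_t=\sup_u\{\mu(|u|>2t)-2\mu_n(|u|>t)\},\qquad D_t'=\sup_u\{\mu_n(|u|>2t)-2\mu(|u|>t)\}.$$
Both lie in $[0,1]$. For $0\le x\le M$,
$$x^2\le16\sum_tt^2\mathbf 1\{x>2t\},\qquad\sum_tt^2\mathbf 1\{x>t\}\le\tfrac43x^2 .$$
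So (5.4) holds with $\Delta=\sum_tt^2(D_t+D_t')$. It remains to bound $\mathbb ED_t$ and $\mathbb ED_t'$.

*Step 1: shattering.* Fix $t$. Say that $u$ labels a point $1$ if $|u|>2t$ there, and $0$ if $|u|\le t$. Otherwise the point has no label. A set of points is shattered if every binary labelling of it occurs.

Suppose that $v$ points are shattered. By the Varshamov–Gilbert bound, there are at least $e^{v/8}$ labellings at mutual Hamming distance above $v/4$. The corresponding functions are $(t/2)$-separated for the uniform measure on these points. Hence $v\le8H(t/4,\mathscr U)\le v_t$, for an integer $v_t\geq1$ of order $t^{-q}$.

*Step 2: completing the labels.* This step follows Alon et al. (2021). Fix $N\ge v_t$ indexed points. We construct a family $\mathcal S$ of binary vectors with
$$\ln\#\mathcal S\le2v_t\ln^2(eN/v_t),$$
such that each $u$ agrees with some member of $\mathcal S$ wherever it gives a label.

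For $\mathscr V\subset\mathscr U$, let $\operatorname{sh}(\mathscr V)$ count the index sets shattered by $\mathscr V$. The empty set counts when $\mathscr V$ is nonempty. Let $\mathscr V_{i,y}$ consist of the members that give point $i$ the label $y$. A set shattered by $\mathscr V_{i,0}$ or $\mathscr V_{i,1}$ omits $i$. If both shatter it, then $\mathscr V$ also shatters its union with $\{i\}$. Therefore
$$\operatorname{sh}(\mathscr V_{i,0})+\operatorname{sh}(\mathscr V_{i,1})\le\operatorname{sh}(\mathscr V).$$

Given $u$, start from $\mathscr V=\mathscr U$ and visit the points in order. At point $i$, propose the label $y$ that maximizes $\operatorname{sh}(\mathscr V_{i,y})$, breaking ties in favour of $0$. If $u$ gives the opposite label, correct the proposal and replace $\mathscr V$ by $\mathscr V_{i,1-y}$. Otherwise accept the proposal and leave $\mathscr V$ unchanged.

Each correction at least halves $\operatorname{sh}(\mathscr V)$, and $u$ always remains in $\mathscr V$. Since $\operatorname{sh}(\mathscr U)\le(eN/v_t)^{v_t}$, there are at most $w=v_t\log_2(eN/v_t)$ corrections. Their positions determine the output. The number of outputs is thus at most $\sum_{i\le w}\binom Ni\le(eN/v_t)^w$, as required.

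*Step 3: symmetrization.* Suppose that $v_t\le2n$, and let $\mu_n'$ be an independent copy of $\mu_n$. By Jensen's inequality, both $\mathbb ED_t$ and $\mathbb ED_t'$ are at most
$$\mathbb E\sup_u\{\mu_n'(|u|>2t)-2\mu_n(|u|>t)\}.$$
Build $\mathcal S$ on the $2n$ sample points. Then exchange the $i$-th points of the two samples according to independent random signs $\epsilon_i$, which preserves their joint law. The supremum is at most
$$\frac1n\max_{(y,y')\in\mathcal S}\ \sum_{i=1}^n\Big(\tfrac32\epsilon_i(y_i'-y_i)-\tfrac12(y_i+y_i')\Big).$$
Since $(y_i'-y_i)^2\le y_i+y_i'$, the exponential of $4/9$ times each sum has conditional expectation at most $1$. The expected supremum is therefore at most $9\ln\#\mathcal S/(4n)$.

Combined with the trivial bound $1$, which also covers $v_t>2n$, this gives
$$\mathbb E\Delta\le C\sum_{t\le n^{-1/q}}t^2+\frac Cn\sum_{t>n^{-1/q}}t^{2-q}\ln^2(e+nt^q).$$
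The first term is $O(n^{-2/q})$. If $q>2$, the second sum is dominated by its smallest values of $t$, and the second term is also $O(n^{-2/q})$. If $q\le2$, that sum has $O(\ln(en))$ terms, each $O(\ln^2(en))$. □

## References

Alon, N., Hanneke, S., Holzman, R. and Moran, S. (2021). A theory of PAC learnability of partial concept classes. *Proceedings of FOCS 2021*.

Baraud, Y. and Birgé, L. (2014). Estimating composite functions by model selection. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, Vol. 50.

Birman, M.Sh. and Solomyak, M.Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Matematicheskii Sbornik*, Vol. 73.

Dudley, R.M., Kulkarni, S.R., Richardson, T. and Zeitouni, O. (1994). A metric entropy bound is not sufficient for learnability. *IEEE Transactions on Information Theory*, Vol. 40.

Haussler, D. and Opper, M. (1997). Mutual information, metric entropy and cumulative relative entropy risk. *The Annals of Statistics*, Vol. 25.

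Kolmogorov, A.N. and Tikhomirov, V.M. (1959). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, Vol. 14.

Nagler, T. and Langer, S. (2026). Optimal neural network approximation of smooth compositional functions on sets with low intrinsic dimension. arXiv:2602.03539.

Paris, Q. (2014). Minimax adaptive dimension reduction for regression. *Journal of Multivariate Analysis*, Vol. 128. Theorem numbers refer to the preprint.

Rakhlin, A., Sridharan, K. and Tsybakov, A.B. (2017). Empirical entropy, minimax regret and minimax risk. *Bernoulli*, Vol. 23.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *The Annals of Statistics*, Vol. 48.

Schmidt-Hieber, J. and Zamolodtchikov, P. (2024). Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. *Bernoulli*, Vol. 30.

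Stone, C.J. (1982). Optimal global rates of convergence for nonparametric regression. *The Annals of Statistics*, Vol. 10.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *The Annals of Statistics*, Vol. 27.
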